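\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Separation-Free Super-Resolution from Deterministic Samples:\\ a Multiscale Approach to Hankel Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sampling sets from which Hankel nuclear norm minimization recovers every superposition of $R$ complex exponentials of length $2N-1$, however close the frequencies are. Xu, Yi, Dasgupta, Cai, Jacob and Cho proved recovery when $R<w_{\min}/(2m)$, where $m$ samples are missing and $w_{\min}$ is the length of the shortest missing anti-diagonal. We give a weaker sufficient condition, governed by the density of the missing samples. It gains a factor of order $m$ for typical sampling sets, where it is optimal up to a constant, and it is exactly optimal for a family of periodic patterns. We then construct explicit sets of only $R^{1+\alpha}(\log N)^{O(1/\alpha)}$ samples, for every $\alpha\in(0,1]$, from which the same program recovers all such signals. The recovery is stable under noise and tolerates adversarial loss of samples.

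Finally, we prove that every successful sampling set has at least $cR\log^2(eN/R)$ elements when $R\ge2$. For fixed $R$ this order is sharp.
\end{abstract}

\section{Introduction}
Signals in spectroscopy, imaging and array processing are often modeled by a few complex exponentials,
\begin{equation}\label{model}
x_t=\sum_{k=1}^R c_kz_k^t,\qquad t\in\T=\{0,1,\dots,2N-2\},
\end{equation}
with unknown $c_k,z_k\in\mathbb C$. One observes $x$ on a set $\M\subseteq\T$ and wants to restore the other entries. Hankel matrix recovery does so by minimizing the nuclear norm of the $N\times N$ Hankel matrix of the signal.

Xu et al.\ \cite[Theorem 1]{Xu} showed that this method needs no separation between the $z_k$. Let $m=2N-1-|\M|$, and let $w_{\min}$ be the length of the shortest unobserved anti-diagonal. Then every signal (\ref{model}) is recovered if
\begin{equation}\label{old}
R<\frac{w_{\min}}{2m}.
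\end{equation}
This guarantee is deterministic and holds for all signals at once. However, it charges every missing sample at the rate of the worst one. It also allows fewer than $N/(2R)$ samples to be missing.

Two questions follow. What is the right condition for a given sampling set? And how few samples suffice if we may choose the set? We prove the following.
\begin{itemize}
\item Condition (\ref{old}) can be replaced by a weaker one, which holds in particular if less than a fraction $1/(8R)$ of every initial and final segment of $\T$ is missing (Theorem \ref{density}). For typical sets this raises the guarantee from order $N/m^2$ to the true order $N/m$.
\item An explicit set of $R^{1+\alpha}(\log N)^{O(1/\alpha)}$ samples suffices (Theorem \ref{explicit}). Missing samples outside this set cost nothing. The proof reduces the continuous problem to on-grid problems at dyadic scales, with only a constant loss (Theorem \ref{reduction}).
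\item For $2\le R\le N$, the smallest successful set has between $cR\log^2(eN/R)$ and $CR\log^2(2R)\log^2N$ elements (Theorem \ref{lower}).
\end{itemize}
None of the guarantees assumes separation, incoherence, a bound on the condition number, or randomness of the signal.

\subsection{Comparisons with related works on Hankel matrix recovery and deterministic sampling}
The closest work is \cite{Xu}, whose journal version is \cite{Yi}. We refer to the numbering in \cite{Xu}, where the tightness of (\ref{old}) is examined for one missing sample. Chen and Chi \cite{ChenChi} recover a fixed signal from $O(\mu R\log^4N)$ random entries, where $\mu$ is an incoherence parameter. Cai et al.\ \cite{Cai} need no incoherence, but use $O(R\log^2N)$ Gaussian projections instead of entries. The recent guarantees of Wu et al.\ \cite{Wu} also use Gaussian projections. Prony's method needs only $2R$ consecutive exact samples, but it has no error bound like (\ref{error}) below.

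For frequencies on a grid of size $n$, $O(R\log^2(2R)\log n)$ random samples suffice \cite{HR}; see \cite{BIK} for recent progress. The deterministic sets of Li and Nakos \cite{LN} have size $O(R^2\log n)$. Cheraghchi and Indyk \cite{CI} obtain the exponent $1+\alpha$ for the Walsh--Hadamard transform. These results do not cover continuous frequencies or damping.

Several ideas in our proofs come from elsewhere. Passing from a count to a density is the principle of Donoho and Logan \cite{DL}. Our density estimate is a finite, two-ended relative of the classical theorem on multipliers from $H^1$ to $\ell^2$ \cite[Chapter 6]{Duren}. The dyadic decomposition follows Peller's description of nuclear Hankel operators \cite{Peller}. The lower bound applies the packing argument of \cite{FPRU} separately at each scale. The sources of the on-grid construction are given in the Appendix.

\subsection{Organizations of this paper}
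Section \ref{s:problem} describes the recovery program. Section \ref{s:density} treats arbitrary sampling sets, and Section \ref{s:explicit} treats explicit small ones. Section \ref{s:lower} proves the lower bound, and Section \ref{s:end} lists what remains open. The Appendix proves an on-grid lemma.

\subsection{Notations}
For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_{*R}$ is the sum of the $R$ largest singular values, which is also a norm. We put ${\rm tail}_R(X)=\|X\|_*-\|X\|_{*R}$. We write singular value decompositions as $\sum_k\sigma_ku_kv_k^T$ with unit vectors $u_k,v_k$. The restriction of $x$ to a set $S$ is $x_S$, and $1_S$ is the indicator of $S$. Products of sequences are entrywise, and $*$ is convolution. We put $e(\theta)=e^{2\pi\imath\theta}$, and $\hat y(\xi)=\sum_ty_te(-t\xi/n)$ for $\xi\in\Z_n$. Unspecified constants $c,C$ are positive and absolute. Throughout, $N\ge2$ and $1\le R\le N$.

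\section{Problem statement}\label{s:problem}
Let $H(x)=(x_{i+j})_{0\le i,j<N}$. The anti-diagonal that carries $x_t$ has length
\[
w(t)=N-|t-N+1|.
\]
We call (\ref{model}) an $R$-term signal, allowing zero coefficients. Its Hankel matrix has rank at most $R$. Given data $g$ with $\|g-x_\M\|_2\le\eta$, we solve
\begin{equation}\label{program}
\min_{x'}\|H(x')\|_*\qquad\text{subject to}\quad\|x'_\M-g\|_2\le\eta.
\end{equation}

\begin{defn}
The set $\M$ resolves order $R$ if, for $\eta=0$, every $R$-term signal is the unique solution of (\ref{program}) for its own samples.
\end{defn}

We use a robust form of the null space condition of \cite{OH}.

\begin{lem}\label{nsp}
Suppose that $\theta<1/2$ and that $\|H(h)\|_{*R}\le\theta\|H(h)\|_*+\kappa\|h_\M\|_\infty$ for all $h\in\mathbb C^\T$. Then for every $x\in\mathbb C^\T$, every solution $x^\sharp$ of (\ref{program}) satisfies
\[
\|H(x^\sharp-x)\|_*\le\frac{2\,{\rm tail}_R(H(x))+4\kappa\eta}{1-2\theta}.
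\]
In particular, $\M$ resolves order $R$.
\end{lem}

\begin{proof}
Put $h=x^\sharp-x$, $X=H(x)$ and $Z=H(h)$. By minimality and Mirsky's inequality,
\[
\|X\|_*\ge\|X+Z\|_*\ge\sum_k|\sigma_k(X)-\sigma_k(Z)|
\ge\|X\|_*-2\,{\rm tail}_R(X)+\|Z\|_*-2\|Z\|_{*R}.
\]
Now apply the hypothesis and $\|h_\M\|_\infty\le2\eta$.
\end{proof}

\section{Worst-case performance guarantees for arbitrary sampling sets}\label{s:density}
For $\E\subseteq\T$, define
\[
\rho(\E)=\max_{u,v\in\mathbb C^N,\ \|u\|_2=\|v\|_2=1}\ \sum_{t\in\E}\frac{|(u*v)(t)|^2}{w(t)},
\qquad
\delta(\E)=\max_I\frac{|\E\cap I|}{|I|},
\]
where $I$ ranges over the nonempty initial and final segments of $\T$.

\begin{theorem}\label{density}
Let $\M\subseteq\T$ and $\E=\T\setminus\M$. If $2R\rho(\E)<1$, then $\M$ resolves order $R$. Moreover, every $\E\subseteq\T$ satisfies
\begin{equation}\label{rhobound}
\rho(\E)\le\min\Big\{\sum_{t\in\E}\frac1{w(t)},\ 4\delta(\E)\Big\}.
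\end{equation}
\end{theorem}

The sum in (\ref{rhobound}) is at most $m/w_{\min}$, so the theorem contains (\ref{old}).

\begin{proof}
Let $h\in\mathbb C^\T$ and $H(h)=\sum_k\sigma_ku_kv_k^T$. Summing along an anti-diagonal gives $w(t)h_t=\sum_k\sigma_k(u_k*v_k)(t)$. Thus, for unit vectors $u,v$,
\[
u^TH(1_\E h)v=\sum_k\sigma_k\sum_{t\in\E}\frac{(u*v)(t)\,(u_k*v_k)(t)}{w(t)}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{erasure}
\|H(1_\E h)\|\le\rho(\E)\|H(h)\|_*\qquad\text{for all $h$ and all $\E$.}
\end{equation}
Also $\|H(1_\M h)\|\le N\|h_\M\|_\infty$. So Lemma \ref{nsp} applies with $\theta=R\rho(\E)$ and $\kappa=RN$.

The first bound in (\ref{rhobound}) follows from $|(u*v)(t)|\le1$. For the second, split the anti-diagonal $i+j=t$ into the parts $i\le j$ and $i>j$. For each part, take the product of its set of rows and its set of columns. This gives two squares $\Sigma_t\subseteq\{i\le j\}$ and $\Sigma'_t\subseteq\{i>j\}$, and the transpose of $\Sigma'_t$ lies in $\Sigma_t$. Cauchy--Schwarz on each part gives
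\[
|(u*v)(t)|^2\le2\sum_{(i,j)\in\Sigma_t\cup\Sigma'_t}|u_i|^2|v_j|^2.
\]
Since $\sum_{i,j}|u_i|^2|v_j|^2=1$, we obtain
\[
\rho(\E)\le2\max_{i\le j}\sum_{t\in\E:\ (i,j)\in\Sigma_t}\frac1{w(t)}.
\]
The condition $(i,j)\in\Sigma_t$ means $\max(2i,j)\le t\le\min(2j,i+N-1)$. The reflection $(i,j,t)\mapsto(N-1-j,N-1-i,2N-2-t)$ preserves this condition, $w$ and $\delta$. We may therefore assume $i+j\le N-1$. Every $t$ in the sum then has $w(t)\ge\min(j+1,N-i)=j+1$. It also lies in the initial segment $\{0,\dots,2j\}$. So the sum is at most $\delta(\E)(2j+1)/(j+1)\le2\delta(\E)$.
\end{proof}

\subsection{Tightness of recoverable sparsity guaranteed by Theorem \ref{density}}

\begin{prop}
(a) Let $q\ge2$ divide $N$, and let the $m=2N/q-1$ samples with $t\equiv-1\pmod q$ be missing. Theorem \ref{density} gives recovery for all $R<q/2$. For $R\ge q/2$, no method recovers all $R$-term signals.

(b) Let $n=2N-1$ and $\lambda>2$, and let $m\ge1$ missing positions be chosen uniformly at random. With probability at least $1-2/\lambda-e^{-\lambda}$, the set $\M$ resolves every order $R<n/(8\lambda m)$ and no order $R\ge\lceil\lambda n/m\rceil$.
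\end{prop}

By comparison, (\ref{old}) gives $R<q/(2m)$ in case (a). In case (b) it gives at most $R<\lceil\lambda n/m\rceil/(2m)$, on the event used in the proof.

\begin{proof}
(a) Cut $\{0,\dots,N-1\}$ into consecutive intervals $I_0,I_1,\dots$ of length $q$. The anti-diagonal $t=lq-1$ is the union of the anti-diagonals of the $w(t)/q$ blocks $I_a\times I_{a'}$ with $a+a'=l-1$. Hence
\[
\frac{|(u*v)(t)|^2}{w(t)}\le\frac1q\sum_{a+a'=l-1}\|u_{I_a}\|_2^2\|v_{I_{a'}}\|_2^2,
\]
and summing gives $\rho(\E)\le1/q$. Conversely, $1_\E$ is a sum of $q$ sinusoids. If $2R\ge q$, it is the difference of two $R$-term signals that agree on $\M$.

(b) The ratios $|\E\cap[0,l)|/l$, for $l=n,n-1,\dots,1$, form a martingale with mean $m/n$. Doob's inequality at both ends of $\T$ gives $\delta(\E)\le\lambda m/n$, except with probability $2/\lambda$. Theorem \ref{density} then gives the first claim.

Let $t_1=\min\E$. We have $\mathbb P(t_1\ge l)\le(1-m/n)^l$, so $t_1<\lceil\lambda n/m\rceil$ except with probability $e^{-\lambda}$. Put $x_t=\zeta^{t-t_1}$ if $t\equiv t_1\pmod{t_1+1}$, and $x_t=0$ otherwise. This is a $(t_1+1)$-term signal, and it tends to $1_{\{t_1\}}$ as $\zeta\downarrow0$. For small $\zeta$, the feasible vector $x-1_{\{t_1\}}$ has a smaller objective value than $x$.
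\end{proof}

\section{Worst-case performance guarantees from nearly linearly many explicit samples}\label{s:explicit}
The bounds (\ref{rhobound}) still require most samples to be observed. The next theorem shows that only a small, explicitly known part of $\T$ matters.

\begin{theorem}\label{explicit}
For every integer $d\ge1$ and every $0<\epsilon\le1$, there is an explicit set $\D\subseteq\T$, depending only on $N,R,d,\epsilon$, with
\begin{equation}\label{size}
|\D|\le C\epsilon^{-2}R^{1+1/d}\,(28\log_2(4N))^{4d+4}
\end{equation}
and the following property. Let $\M\subseteq\T$ be any set such that $\E=\D\setminus\M$ satisfies
\begin{equation}\label{theta}
\theta:=R\rho(\E)+\epsilon\big(1+\sqrt{|\E|}\big)<\frac12.
\end{equation}
Then $\M$ resolves order $R$. Moreover, for every $x\in\mathbb C^\T$, every solution $x^\sharp$ of (\ref{program}) satisfies
\begin{equation}\label{error}
\|H(x^\sharp-x)\|_*\le\frac{2\,{\rm tail}_R(H(x))+400RN\eta}{1-2\theta}.
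\end{equation}
\end{theorem}

\textbf{Remarks:} 1. The set $\D$ is given by the formulas (\ref{Dset}) and (\ref{Omega}). It can be listed in time polynomial in the right side of (\ref{size}).

2. With $\epsilon=1/4$, the set $\D$ itself resolves order $R$. Taking $d$ near $1+\sqrt{\log R/\log\log(4N)}$ gives
\[
|\D|\le R\,e^{O(\sqrt{\log R\,\log\log N})}(\log N)^{O(1)}=R\,N^{o(1)}.
\]

3. A sinusoid of unit amplitude has $\|H(x)\|_*=N$. Relative to this scale, (\ref{error}) amplifies the noise by $O(R)$, whatever the separation.

\subsection{From on-grid recovery to separation-free recovery}

\begin{defn}
A set $\Omega\subseteq\Z_n$ is $(R,\epsilon)$-spreading if, for all $y\in\mathbb C^{\Z_n}$ and all $S\subseteq\Z_n$ with $|S|\le R$,
\[
\|\hat y_S\|_1\le\epsilon\|\hat y\|_1+2Rn\|y_\Omega\|_\infty.
\]
\end{defn}

This is a robust null space property of the partial Fourier matrix. The full set $\Z_n$ always has it, because $\|\hat y\|_\infty\le n\|y\|_\infty$.

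Let $\Lambda_{\tau,b}(t)=\max(0,1-|t-\tau|/b)$, and define the set of windows
\[
\W=\{(\tau,b):\ b\in\{1,2,4,\dots\},\ \ \tau\equiv N-1\ ({\rm mod}\ b),\ \ 2b\le w(\tau)<5b\}.
\]
Only scales $b\le N/2$ occur. Each scale has at most three windows in each half of $\T$. Given sets $\Omega_b\subseteq\Z_{8b}$, put
\begin{equation}\label{Dset}
\D=\{0,2N-2\}\cup\bigcup_{(\tau,b)\in\W}\{t:\ |t-\tau|<b,\ \ t\bmod8b\in\Omega_b\}.
\end{equation}
Then $|\D|\le2+6\sum_b|\Omega_b|$.

\begin{theorem}\label{reduction}
Suppose that every $\Omega_b$ is $(R,\epsilon/144)$-spreading, and define $\D$ by (\ref{Dset}). Then every $\M$ that satisfies (\ref{theta}) resolves order $R$, and (\ref{error}) holds.
\end{theorem}

\begin{proof}
We compare Hankel singular values with windowed Fourier coefficients in both directions. One direction is the following lemma.

\begin{lem}\label{circ}
Let $\tau\ge0$, $b\ge1$ and $n\ge\tau+3b$ be integers. Let $y$ be a sequence on $\Z$ supported in $(\tau-b,\tau+b)$. Then $\|H(y)\|_{*k}\le\max_{S\subseteq\Z_n,\,|S|\le k}\|\hat y_S\|_1$ for every $k$. In particular,
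\begin{equation}\label{hat}
\|H(\Lambda_{\tau,b})\|_*\le\tau+3b.
\end{equation}
\end{lem}

To see this, note that $H(y)$ vanishes outside its leading block of order $\min(N,\tau+b)$. The $n$-periodization $\tilde y$ of $y$ agrees with $y$ on $[0,2\tau+2b-2]$. So this block is a submatrix of $(\tilde y_{i+j})_{0\le i,j<n}$. That matrix is a circulant with permuted columns, and its singular values are the $|\hat y(\xi)|$. This gives the first claim. For $y=\Lambda_{\tau,b}$ we have $|\hat y(\xi)|=b^{-1}|\sum_{t=0}^{b-1}e(t\xi/n)|^2$, so $\|\hat y\|_1=n$. Taking $n=\tau+3b$ gives (\ref{hat}).

\emph{Step 1: a partition of unity.} Let $\psi_b$ be the sum of the $\Lambda_{\tau,b}$ with $\tau\equiv N-1\pmod b$ and $w(\tau)\ge2b$. Then $\psi_1$ is the indicator of $\{1,\dots,2N-3\}$, and $\psi_b=0$ for $b>N/2$. The function $\psi_b-\psi_{2b}$ is piecewise linear with nodes in $N-1+b\Z$. At a node $\tau$, both terms are $0$ if $w(\tau)<2b$, and both are $1$ if $w(\tau)\ge5b$. At the remaining nodes the difference lies in $[0,1]$. Telescoping gives
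\begin{equation}\label{unity}
1_{\{1,\dots,2N-3\}}=\sum_{\omega\in\W}\gamma_\omega\Lambda_\omega,\qquad0\le\gamma_\omega\le1.
\end{equation}

\emph{Step 2: the nuclear norm controls all windows together.} For $\omega=(\tau,b)\in\W$, let $\hat h_\omega$ be the Fourier transform of $\Lambda_\omega h$ on $\Z_{8b}$. We claim that
\begin{equation}\label{peller}
\sum_{\omega\in\W}\|\hat h_\omega\|_1\le144\|H(h)\|_*.
\end{equation}
For $\tau\le N-1$, let $I_\omega$ and $J_\omega$ be the intervals of length $b$ that start at $\lfloor(\tau-b+1)/2\rfloor$ and $\lceil(\tau-b+1)/2\rceil$. Since $\tau-b+1=w(\tau)-b$, both lie in $\{0,\dots,N-1\}$, and their elements $i$ satisfy $b/2<i+1\le3b$. A given $i$ satisfies this for at most three scales. For $\tau>N-1$, use the mirror images of the intervals for $2N-2-\tau$. Each index then lies in at most $18$ of the $I_\omega$ and at most $18$ of the $J_\omega$.

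Exactly $b\Lambda_\omega(t)$ pairs $(i,j)\in I_\omega\times J_\omega$ have $i+j=t$. If $H(h)=\sum_k\sigma_ku_kv_k^T$, it follows that
\[
\hat h_\omega=\frac1b\sum_k\sigma_k\,\widehat{1_{I_\omega}u_k}\ \widehat{1_{J_\omega}v_k}.
\]
Cauchy--Schwarz and Parseval's identity give $\|\hat h_\omega\|_1\le8\sum_k\sigma_k\|1_{I_\omega}u_k\|_2\|1_{J_\omega}v_k\|_2$. Summing over $\omega$, with Cauchy--Schwarz and the overlap bound $18$, proves (\ref{peller}).

\emph{Step 3: the null space condition.} Write $h=h'+h''$ with $h''=1_\E h$, and put $\mu=\|h_\M\|_\infty$. Then $|h'_t|\le\mu$ on $\D$. For each window,
\[
\|\hat h''_\omega\|_1\le8b\|\Lambda_\omega h''\|_2\le8b\sqrt{|\E|}\,\|\Lambda_\omega h\|_\infty\le\sqrt{|\E|}\,\|\hat h_\omega\|_1.
\]
Lemma \ref{circ} applies to $\Lambda_\omega h'$ with $n=8b$, because $\tau<5b$ when $\tau\le N-1$. When $\tau>N-1$, we first reverse time, which changes neither the singular values nor the moduli of the Fourier coefficients. The spreading property therefore gives
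\[
\|H(\Lambda_\omega h')\|_{*R}\le\frac{\epsilon}{144}\big(1+\sqrt{|\E|}\big)\|\hat h_\omega\|_1+16Rb\mu.
\]
We sum this using (\ref{unity}), (\ref{peller}) and $\sum_{(\tau,b)\in\W}b<6N$. The two end samples add at most $2\mu$. Hence
\[
\|H(h')\|_{*R}\le\epsilon\big(1+\sqrt{|\E|}\big)\|H(h)\|_*+100RN\mu.
\]
By (\ref{erasure}), $\|H(h'')\|_{*R}\le R\rho(\E)\|H(h)\|_*$. Lemma \ref{nsp} with $\kappa=100RN$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We use the following on-grid lemma, which is proved in the Appendix.

\begin{lem}\label{grid}
Let $n=2^L\ge8$, let $R,d\ge1$ be integers, and let $0<\epsilon\le1$. There is an explicit $(R,\epsilon)$-spreading set $\Omega\subseteq\Z_n$ with $|\Omega|\le\epsilon^{-2}R^{1+1/d}(28L)^{4d+3}$.
\end{lem}

Apply the lemma with $n=8b$, and with $\epsilon/144$ in place of $\epsilon$. There are at most $\log_2N$ scales, and $8b\le4N$. So the set (\ref{Dset}) satisfies (\ref{size}), and Theorem \ref{reduction} gives the rest.
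\end{proof}

\subsection{Tightness of the tolerance to lost samples}
Let $E\ge1$ be an integer and take $\epsilon=1/(8\sqrt E)$. By (\ref{rhobound}), condition (\ref{theta}) holds after the loss of any $E$ samples with $w(t)>4RE$. This is the guarantee (\ref{old}) for $E$ missing samples, up to a factor $2$. However, it starts from $ER^{1+1/d}(C\log N)^{4d+4}$ samples instead of $2N-1$.

The factor $ER$ is necessary when $N\ge58RE$. Suppose that $|\D|\le RE$. Then some residue class modulo $R$ contains at most $E$ points of $\D$. Delete those with $w(t)>\ell:=4RE$, and let $x$ be the indicator of the class. Let $\chi$ be the sum of $\Lambda_{0,\ell}+\Lambda_{\ell,\ell}$ and its mirror image in $\T$. Then $\chi x$ agrees with $x$ on all remaining samples.

The signal $x$ is an average of $R$ sinusoids of unit amplitude, and modulation preserves Hankel singular values. So (\ref{hat}) gives $\|H(\chi x)\|_*\le\|H(\chi)\|_*\le14\ell=56RE$. On the other hand, $\|H(x)\|_*\ge\max_tw(t)|x_t|>N-R\ge57RE$. Thus $x$ is not recovered.

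\section{A squared logarithm is always necessary for the success of Hankel matrix recovery}\label{s:lower}
Let $M(N,R)$ be the smallest size of a set that resolves order $R$.

\begin{theorem}\label{lower}
For $2\le R\le N$,
\[
cR\ln^2(eN/R)\le M(N,R)\le CR\ln^2(2R)\ln^2N.
\]
The lower bound holds even if only signals with $0<|z_k|\le1$ have to be recovered.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that $\M$ recovers all such signals. Sampling is injective on the span of $R$ distinct sinusoids, so $|\M|\ge R$. We may therefore assume that $N/R$ is large. Define the seminorm
\[
\|y\|_\M=\min\{\|H(y')\|_*:\ y'_\M=y_\M\}.
\]
It is at most $\|H(y)\|_*$, with equality for every recovered signal.

Let $s=\lfloor R/2\rfloor$, and let $b$ be a multiple of $128$ with $4s<b\le N$. Put $I_b=(b/128,128b)$. We show that
\begin{equation}\label{scale}
|\M\cap I_b|\ge\frac{s}{13}\ln\frac{b}{4s}.
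\end{equation}

We first show that $\phi(t)=2^{-t/b}$ can be cut off outside $I_b$ at small cost. Put $\ell=b/128$ and
\[
\chi=\Lambda_{0,\ell}+\Lambda_{\ell,\ell}+\sum_{a\ge128}\Lambda_{ab,b}.
\]
Then $\chi=1$ on $\T\setminus I_b$. With $D={\rm diag}(2^{-i/b})$ we have $H(\phi y)=DH(y)D$ for every $y$. Let $Y=H(\Lambda_{ab,b})$, and let $\Pi$ project onto the indices larger than $(a-1)b/2$. The support of $Y$ gives $Y=\Pi Y+(I-\Pi)Y\Pi$. Also $\|D\Pi\|\le2^{-(a-1)/2}$ and $\|D\|\le1$. By (\ref{hat}),
\begin{equation}\label{cut}
\|H(\phi\chi)\|_*\le7\ell+2b\sum_{a\ge128}(a+3)2^{-(a-1)/2}\le\frac b{16}.
\end{equation}

There are at least $(b/(4s))^{s/2}$ subsets $S\subseteq\Z_b$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements \cite{FPRU}. For each of them put
\[
x^S_t=\phi(t)\sum_{\xi\in S}e(\xi t/b),\qquad y^S=(1-\chi)x^S.
\]
By (\ref{cut}), $\|H(x^S-y^S)\|_*\le sb/16$. Also $\|H(x^S)\|_*\le s\sum_{i\ge0}4^{-i/b}\le4sb/3$. Hence $\|y^S\|_\M\le3sb/2$.

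For $S\ne S'$, the difference $x^S-x^{S'}$ is a damped $R$-term signal, so it is recovered. The leading $b\times b$ block of its Hankel matrix has the form $D_bGD_b$, where $\|D_b^{-1}\|\le2$ and $G$ has $|S\triangle S'|>s$ singular values equal to $b$. Thus $\|x^S-x^{S'}\|_\M>sb/4$, and so $\|y^S-y^{S'}\|_\M>sb/8$.

The $y^S$ are supported in $I_b$. Their restrictions to $\M$ therefore lie in a normed space of real dimension $2|\M\cap I_b|$. The balls of radius $sb/16$ around them are disjoint and lie in a ball of radius $25sb/16$. Comparing volumes gives $(b/(4s))^{s/2}\le25^{2|\M\cap I_b|}$, which proves (\ref{scale}).

Now let $b$ run over the powers of $2^{14}$ in $(4s,N]$. Their number $J$ is at least $\frac1{14}\log_2(N/(4s))-1$, and the intervals $I_b$ are disjoint. Summing (\ref{scale}) gives $|\M|\ge csJ(J-1)$, as required.

\emph{Upper bound.} Haviv and Regev \cite{HR} prove the following for each fixed $\gamma>0$. There is a multiset $\Omega$ of $O(R\ln^2(2R)\ln n)$ elements of $\Z_n$ such that $A=|\Omega|^{-1/2}(e(t\xi/n))_{t\in\Omega,\,\xi\in\Z_n}$ satisfies $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\gamma\|v\|_2^2$ for all $2R$-sparse $v$.

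Split any $v$ into blocks $S_0,S_1,\dots$ of $R$ entries in decreasing order of modulus. Then $\sum_{j\ge1}\|v_{S_j}\|_2\le\|v\|_1/\sqrt R$. Expanding $\langle Av_{S_0},Av\rangle$ gives the standard estimate
\[
(1-\gamma)\|v_{S_0}\|_2\le\sqrt{1+\gamma}\,\|Av\|_2+\gamma\|v\|_1/\sqrt R.
\]
For $v=\hat y$ we have $\|Av\|_2\le n\|y_\Omega\|_\infty$. So $\Omega$ is $(R,1/576)$-spreading when $\gamma\le1/600$. Theorem \ref{reduction} with $\epsilon=1/4$ and $\M=\D$ gives the upper bound.
\end{proof}

\section{Conclusions and future works}\label{s:end}
For a typical sampling set, the density of the missing samples determines the worst-case performance of Hankel matrix recovery up to a constant factor. A designed set does far better: $RN^{o(1)}$ explicit samples suffice. No set with fewer than $cR\ln^2(eN/R)$ samples succeeds.

Two gaps remain. For $R\le N^{1-c}$, the bounds of Theorem \ref{lower} differ by a factor of order $\ln^2(2R)$. The explicit sets lose a further factor $N^{o(1)}$, and their constants are too large for practical lengths. By Theorem \ref{reduction}, any smaller spreading sets would narrow these gaps.

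\section{Appendix}
\subsection{Proof of Lemma \ref{grid}}
The construction combines three known devices. Division by small primes comes from Ajtai et al.\ \cite{AIKPS}. Filters adapted to the tree of residue classes appear in \cite{KVZ}. Reusing one hash function on successive blocks of digits is familiar from randomness extraction \cite{NZ}.

Let $\mathcal P_Q$ be the set of primes in $(Q,2Q]$, and let $\bar p$ be the inverse of $p$ modulo $n$. Put
\[
B=\lceil R^{1/d}\rceil,\qquad Q=26LB,\qquad Q'=\lceil13L(28L)^d/\epsilon\rceil,
\]
and
\begin{equation}\label{Omega}
\Omega=\Big\{\bar p\sum_{l=1}^d2^{i_l}t_l+\bar q\,t_0\ :\ p\in\mathcal P_Q,\ q\in\mathcal P_{Q'},\ 0\le i_l<L,\ |t_1|,\dots,|t_d|<Q,\ |t_0|<Q'\Big\}.
\end{equation}
Since $Q\le52LR^{1/d}$ and $Q'\le14L(28L)^d/\epsilon$,
\[
|\Omega|\le Q(2LQ)^d\cdot2Q'^2\le\epsilon^{-2}R^{1+1/d}(28L)^{4d+3}.
\]
If $Q>n$ or $Q'>n$, then $\Omega=\Z_n$ and we are done. Assume $Q,Q'\le n$.

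We use the Fej\'er kernel $F_Q(\theta)=|Q^{-1}\sum_{t=0}^{Q-1}e(t\theta)|^2$. It is a convex combination of the functions $e(t\theta)$ with $|t|<Q$. For $|\theta|\le1/2$ it is at most $\min\{1,(2Q\theta)^{-2}\}$, and for $|\theta|\le1/(2Q)$ it is at least $4/\pi^2$. We write $\Ex_p$ and $\Ex_q$ for averages over $\mathcal P_Q$ and $\mathcal P_{Q'}$.

\emph{Step 1: averaging over primes.} We claim that, for $\xi\not\equiv0\pmod n$,
\begin{equation}\label{primes}
\Ex_pF_Q(\bar p\xi/n)\le13L/Q,\qquad \Ex_qF_{Q'}(\bar q\xi/n)\le13L/Q'.
\end{equation}
Take $0<\xi<n$, and choose $y_p\equiv\bar p\xi\pmod n$ with $|y_p|\le n/2$. Then $py_p=\xi+u_pn$ for an integer $u_p$. This number is nonzero and has modulus at most $n^2$. So at most $2\ln n/\ln Q$ primes share one value of $u_p$. Since $p\le2Q$,
\[
F_Q(\bar p\xi/n)\le\min\{1,|u_p+\xi/n|^{-2}\}.
\]
The sum of the right side over all integer values of $u_p$ is at most $2+\pi^2/3$. Finally, $|\mathcal P_Q|\ge3Q/(5\ln Q)$ for $Q\ge21$ \cite[Corollary 3]{RS}. The average is thus at most $18\ln n/Q\le13L/Q$. The same proof applies to $Q'$.

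\emph{Step 2: an overlap bound.} Given finitely many points $\theta_i\in\mathbb R/\Z$, put $\nu_i=\sum_{i'}F_Q(\theta_i-\theta_{i'})\ge1$. We claim that, for every $\theta$,
\begin{equation}\label{overlap}
\sum_iF_Q(\theta-\theta_i)/\nu_i\le14.
\end{equation}
Starting at $\theta$, cut the circle into arcs of length $1/(2Q)$. Within one arc, the sum of the $1/\nu_i$ is at most $\pi^2/4$. On the two arcs at distance $r/(2Q)$ from $\theta$, the kernel is at most $\min\{1,r^{-2}\}$. The total is at most $(\pi^2/4)(2+\pi^2/3)<14$.

\emph{Step 3: a tree adapted to the support.} Fix a nonempty $S\subseteq\Z_n$ with $|S|\le R\le B^d$. A class of depth $j$ is a residue class modulo $2^j$, where $0\le j\le L$. For $a\in S$ and $0\le l\le d$, let $V_l(a)$ be the largest class that contains $a$ and has at most $B^{d-l}$ points of $S$. For fixed $l$ these classes are equal or disjoint, and they decrease as $l$ grows. They form a tree with root $\Z_n$ at level $0$. Its leaves, at level $d$, correspond to the points of $S$.

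Group the children of a node into families according to their depth. We claim that there are at most $L$ families, each with at most $2B$ members. If a node at level $l-1$ has at most $B^{d-l}$ points of $S$, its only child is the same class. Otherwise, each child of depth $j$ lies in a class of depth $j-1$ inside the node that has more than $B^{d-l}$ points of $S$. For each $j\in\{1,\dots,L\}$ there are fewer than $B$ such classes, and each has two subclasses. This proves the claim.

For a non-root node $V$ of depth $j$, choose any $\alpha_V\in V$ and define
\[
G_{V,p}(\xi)=F_Q\big(\bar p(\xi-\alpha_V)/2^j\big),\qquad
\nu_p(V)=\sum_{V'\text{ in the family of }V}G_{V',p}(\alpha_V).
\]
Neither depends on the chosen representatives. Distinct members of a family have $2^{L-j}(\alpha_V-\alpha_{V'})\not\equiv0\pmod n$. So (\ref{primes}) gives $\Ex_p\nu_p(V)\le1+26LB/Q=2$. By Jensen's inequality, the weight $\beta_a(p)=\prod_{l=1}^d\nu_p(V_l(a))^{-1}$ satisfies
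\begin{equation}\label{jensen}
\Ex_p\beta_a(p)\ge\exp\Big(-\sum_{l=1}^d\Ex_p\ln\nu_p(V_l(a))\Big)\ge2^{-d}.
\end{equation}
By (\ref{overlap}), the sum of $G_{V,p}(\xi)/\nu_p(V)$ over the children $V$ of any node is at most $14L$. Summing from the leaves to the root gives, for every $p$ and $\xi$,
\begin{equation}\label{tree}
\sum_{a\in S}\beta_a(p)\prod_{l=1}^dG_{V_l(a),p}(\xi)\le(14L)^d.
\end{equation}

\emph{Step 4: the filters.} For $a\in S$, define
\[
K_a(\xi)=\frac{\Ex_p\big[\beta_a(p)\prod_{l=1}^dG_{V_l(a),p}(\xi)\big]}{\Ex_p\beta_a(p)}\cdot\Ex_qF_{Q'}\big(\bar q(\xi-a)/n\big)\ \ge0.
\]
We may take $a$ as the representative of every $V_l(a)$. This shows that $K_a$ is a convex combination of the functions $e(t(\xi-a)/n)$ with $t\in\Omega$. Hence $K_a(a)=1$, and Fourier inversion gives $|\sum_\xi K_a(\xi)\hat y(\xi)|\le n\|y_\Omega\|_\infty$. Therefore
\[
|\hat y(a)|\le n\|y_\Omega\|_\infty+\sum_{\xi\ne a}K_a(\xi)|\hat y(\xi)|.
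\]
By (\ref{primes}), (\ref{jensen}) and (\ref{tree}), every $\xi$ satisfies
\[
\sum_{a\in S\setminus\{\xi\}}K_a(\xi)\le(28L)^d\cdot13L/Q'\le\epsilon.
\]
Summing over $a\in S$ yields $\|\hat y_S\|_1\le Rn\|y_\Omega\|_\infty+\epsilon\|\hat y\|_1$. The filters depend on $S$, but $\Omega$ does not. So $\Omega$ is $(R,\epsilon)$-spreading. \qed

\end{document}
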